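# Neural Network-based High-index Saddle Dynamics: The Sharp Surrogate Tolerance and Acceleration up to It

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural network-based high-index saddle dynamics (NN-HiSD) method computes saddle points of an energy from a learned surrogate. Liu, Zhang and Zhao proved its local convergence when the surrogate error is small up to the third derivative. We remove every assumption on third derivatives of the surrogate and determine how large its Hessian error $\varepsilon$ may be. Suppose the Hessian eigenvalues of the true energy lie in $[\mu,L]$ in absolute value. Then a convergence guarantee that is uniform over surrogates exists if and only if $\varepsilon<\mu/\sqrt2$. For step sizes $\beta\le 2/(L+3\mu)$, the exact worst-case linear factor is
$$\Big(1-2\beta\sqrt{\mu^2-\varepsilon^2}+\beta^2\mu^2\Big)^{1/2}+\beta\varepsilon .$$
Throughout the range $\varepsilon<\mu/\sqrt2$, the heavy-ball and Nesterov variants converge at a rate $1-c\sqrt{\mu/L}$, where $c>0$ depends only on $\varepsilon/\mu$. They do so from a ball whose radius is independent of $L$, the index and the dimension. The lower bounds are realized by tanh networks.

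## 1. Introduction

Saddle points of an energy describe the transitions between its stable states. Common ways to compute them include the dimer method [1], the gentlest ascent dynamics [2] and the high-index saddle dynamics (HiSD) [3]. The last of these reaches saddle points of any index and underlies the construction of solution landscapes [4].

When the energy $E$ is known only through data, the NN-HiSD method of Liu, Zhang and Zhao [5] runs HiSD on a neural network $E_{NN}=E+E_\delta$. Suppose that, within distance $\delta$ of an index-$k$ saddle point $x^*$, the Hessian of $E$ is $M$-Lipschitz and its eigenvalues lie in $[\mu,L]$ in absolute value. Put $\kappa=L/\mu$. The main result of [5] (Theorems 3.7 and 3.8 there) assumes that $\|\nabla E_\delta\|$, $\|\nabla^2E_\delta\|$ and the Lipschitz constant of $\nabla^2E_\delta$ are all bounded by
$$\varepsilon\le\min\Big\{\frac\mu2,\ \frac{\mu^2}{32M},\ \frac{\mu\delta}{12},\ M\Big\}.\tag{1.1}$$
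It shows that NN-HiSD converges linearly to a point within $4\varepsilon/\mu$ of $x^*$, provided it starts within $\min\{\delta/3,\mu/(4M)\}$ of $x^*$. The proof applies the HiSD theory of Luo, Zheng, Cheng and Zhang [6] to $E_{NN}$.

However, the training loss does not involve third derivatives, and the existing perturbation results do not say how much error can be tolerated without them. The analyses of inexact unstable subspaces in [6] and, for continuous time, in [7] need an angle error of order $1/\kappa$. A Hessian error $\varepsilon$ can cause an angle error of order $\varepsilon/\mu$, so that route requires $\varepsilon=O(\mu/\kappa)$.

The results with momentum have a similar limitation. Even for the exact energy, the accelerated heavy-ball rate in [8, Theorem 4] is proved in a ball of radius $O(\mu/(\sqrt k\,\kappa^2M))$. The continuous-time radius in [7] also shrinks with $k$ and $\kappa$. The Nesterov variant is used in [5] without a convergence proof. Other related work treats regions of attraction [9], momentum for constrained saddle dynamics [10], discretization errors with inaccurate models [11], and first-order methods under a spectral enclosure alone [12].

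In this paper we assume only a bound on $\nabla^2E_\delta$ and a bound on $\nabla E_\delta$ at the single point $x^*$. We prove three results.

1. NN-HiSD with a suitable step size converges for every $\varepsilon<\mu/\sqrt2$, with an explicit rate and radius (Theorem 3.6).
2. In the same range, both momentum variants converge at an accelerated rate from a ball independent of $\kappa$, $k$ and the dimension (Theorem 4.3). This improves the order of the radius in [8] even when $E_{NN}=E$.
3. The threshold $\mu/\sqrt2$ is sharp for all three methods, and the rate in Theorem 3.6 is exact for $\beta\le2/(L+3\mu)$ (Theorem 5.2).

Section 2 recalls the method. Sections 3 and 4 give the convergence analysis without and with momentum. Section 5 constructs the worst-case networks, and Section 6 concludes.

## 2. Neural Network-based High-index Saddle Dynamics Method

We work in $\mathbb R^d$ with $1\le k\le d-1$, and $\|\cdot\|$ is the Euclidean or spectral norm. For an invertible symmetric matrix $A$, put $|A|=(A^2)^{1/2}$ and $\operatorname{sign}A=A|A|^{-1}$.

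At step $n$ the method uses orthonormal vectors $v_1^{(n)},\dots,v_k^{(n)}$ and the reflection
$$S_n=I-2\sum_{i=1}^kv_i^{(n)}v_i^{(n)\top}.$$
With constant parameters, the three schemes of [5] take the common form
$$\begin{cases}w^{(n)}=x^{(n)}+\tau\gamma\,(x^{(n)}-x^{(n-1)}),\\[2pt] x^{(n+1)}=x^{(n)}+\gamma\,(x^{(n)}-x^{(n-1)})-\beta S_n\nabla E_{NN}(w^{(n)}),\end{cases}\qquad x^{(-1)}=x^{(0)},\tag{2.1}$$
where $\beta>0$, $\gamma\in[0,1)$ and $\tau\in\{0,1\}$. The case $\gamma=0$ is NN-HiSD. For $\gamma>0$, the choice $\tau=0$ gives the heavy-ball variant and $\tau=1$ gives the Nesterov variant.

In the *standard implementation*, the $v_i^{(n)}$ are eigenvectors for the $k$ smallest eigenvalues of $\nabla^2E_{NN}(x^{(n)})$.

## 3. Convergence Analysis without Third Derivatives of the Surrogate

The assumption on the true energy is the one used in [5, 6, 8].

**Assumption 3.1.** We have $\nabla E(x^*)=0$. On $U=\{x:\|x-x^*\|<\delta\}$:

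1. $\nabla^2E$ is $M$-Lipschitz for some $M>0$;
2. $\nabla^2E(x)$ has exactly $k$ negative eigenvalues, and all its eigenvalues satisfy $|\lambda_i|\in[\mu,L]$, where $0<\mu<L$.

**Assumption 3.2.** The surrogate $E_{NN}=E+E_\delta$ is $C^2$ on $U$, and
$$\sup_U\|\nabla^2E_\delta\|\le\varepsilon<\mu,\qquad D:=\frac{\|\nabla E_\delta(x^*)\|}{\mu-\varepsilon}<\delta .$$

**Assumption 3.3.** Whenever $x^{(n)}\in U$, the $v_i^{(n)}$ are eigenvectors for the $k$ smallest eigenvalues of a symmetric matrix $G_n$ with
$$\|G_n-\nabla^2E(x^{(n)})\|\le\eta<\mu .$$

The standard implementation satisfies Assumption 3.3 with $\eta=\varepsilon$. By Weyl's inequality, $G_n$ is invertible with exactly $k$ negative eigenvalues, so $S_n=\operatorname{sign}G_n$.

We first locate the saddle point of the surrogate by the classical path-lifting argument.

**Lemma 3.4.** Under Assumptions 3.1 and 3.2, $E_{NN}$ has a nondegenerate index-$k$ saddle point $x^*_{NN}$ with $\|x^*_{NN}-x^*\|\le D$.

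**Proof.** On $U$ the matrix $\nabla^2E_{NN}$ has index $k$, and its inverse is continuous with norm at most $1/(\mu-\varepsilon)$. By Peano's theorem, the problem
$$\dot x=-\nabla^2E_{NN}(x)^{-1}\nabla E_\delta(x^*),\qquad x(0)=x^*,$$
has a solution. Its speed is at most $D<\delta$, so it extends to $t\in[0,1]$. Along it, $\nabla E_{NN}(x(t))=(1-t)\nabla E_\delta(x^*)$. Take $x^*_{NN}=x(1)$. ∎

From now on $r_n=\|x^{(n)}-x^*_{NN}\|$.

The next lemma is the key estimate. Bounding $\operatorname{sign}G-\operatorname{sign}A$ and then multiplying by $\|A\|$ would lose a factor $\kappa$. We instead write $A$ in blocks adapted to $G$, as in the Davis–Kahan theory [13], and use the spectral gap through a Schur complement.

**Lemma 3.5.** Let $A$ be symmetric with all eigenvalues in $[\mu,L]$ in absolute value. Let $G$ be symmetric with $\|G-A\|\le\eta<\mu$. Put $S=\operatorname{sign}G$ and $\sigma=\sqrt{\mu^2-\eta^2}$.

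(a) For all $y$, $\ y^\top SAy\ge\sigma\|y\|^2$.

(b) If $0<\beta\le2/(L+3\mu)$, then $\|S-\beta A\|\le\sqrt{1-2\beta\sigma+\beta^2\mu^2}$.

(c) If $\beta=2/(L+\mu)$ and $\eta\le\mu/2$, then $\|S-\beta A\|\le1-\beta(\mu-\eta)+\beta^2\eta^2/2$.

**Proof.** We may assume $\eta>0$, since the case $\eta=0$ follows by taking a limit. Choose an orthonormal basis in which
$$S=\begin{pmatrix}I&0\\0&-I\end{pmatrix},\qquad A=\begin{pmatrix}A_+&C\\C^\top&-A_-\end{pmatrix}.$$
Since $G$ is block diagonal, $\|C\|\le\eta$.

For $t\in[0,1]$, let $A_t=G+t(A-G)$. Its eigenvalues have modulus at least $\mu-(1-t)\eta$, and its off-diagonal block is $tC$. The diagonal blocks of $A_t^2$ therefore give
$$(A_t)_\pm^2\succeq\big[(\mu-\eta+t\eta)^2-t^2\eta^2\big]I\succ0 .$$
The blocks $(A_t)_\pm$ are positive definite at $t=0$ and never become singular. Taking $t=1$ yields
$$\sigma I\preceq A_\pm\preceq LI.$$
The symmetric part of $SA$ is $\operatorname{diag}(A_+,A_-)$, which proves (a).

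For $0\le t<\mu$, the matrix $A-tI$ has the same inertia as $G$, and its lower right block is negative definite. The Schur complement of that block is therefore positive definite. Letting $t\uparrow\mu$ gives
$$A_+\succeq\mu I-C(A_-+\mu I)^{-1}C^\top.\tag{3.1}$$

Write the bound claimed in (b) or (c) as $1-\beta m$, and put $K=2/\beta$. It suffices to prove $S-\beta A\preceq(1-\beta m)I$, because the same statement for $(-A,-G)$ gives the lower bound. We have
$$(1-\beta m)I-(S-\beta A)=\beta\begin{pmatrix}A_+-mI&C\\C^\top&(K-m)I-A_-\end{pmatrix}.$$
By (3.1) and a second Schur complement, this matrix is positive semidefinite if $K-m>L$ and
$$\eta^2h(a)\le\mu-m\quad\text{for all }a\in[\sigma,L],\qquad h(a):=\frac1{a+\mu}+\frac1{K-m-a}.\tag{3.2}$$
The two denominators have a constant sum. While both are positive, $h$ therefore increases as the smaller one decreases.

In case (b), we have $(1-\beta m)^2=(1-\beta\sigma)^2+\beta^2\eta^2$. Hence
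$$m\le\sigma,\qquad(\sigma-m)(K-m-\sigma)=\eta^2.$$
Moreover $K-m-L\ge3\mu-\sigma\ge\sigma+\mu$. Both denominators are thus at least $\sigma+\mu$, and
$$\eta^2h(a)\le\eta^2h(\sigma)=(\mu-\sigma)+(\sigma-m)=\mu-m .$$

In case (c), put $\xi=\mu-m=\eta+\eta^2/K$, so that $\xi\le\mu$. The denominators are $a+\mu\ge\xi$ and $L-a+\xi\ge\xi$, with sum $K+\xi$. Hence
$$\eta^2h(a)\le\frac{\eta^2}{\xi}+\frac{\eta^2}K\le\xi.$$
So (3.2) holds in both cases. ∎

With $\sigma=\sqrt{\mu^2-\eta^2}$, define
$$\rho=\sqrt{1-2\beta\sigma+\beta^2\mu^2}+\beta\varepsilon\qquad\text{if }0<\beta\le\frac2{L+3\mu},\tag{3.3}$$
$$\rho=1-\beta(\mu-\eta-\varepsilon)+\frac{\beta^2\eta^2}2\qquad\text{if }\beta=\frac2{L+\mu}\text{ and }\eta\le\frac\mu2.\tag{3.4}$$
In case (3.3), squaring shows that
$$\rho<1\iff\beta(\mu^2-\varepsilon^2)<2(\sigma-\varepsilon).$$
A step size with $\rho<1$ thus exists exactly when $\varepsilon^2+\eta^2<\mu^2$. For the standard implementation this means $\varepsilon<\mu/\sqrt2$. For example, the step $\beta=2/(L+3\mu)$ works for every $\kappa$ when $\eta=\varepsilon\le0.6\mu$.

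**Theorem 3.6.** Let Assumptions 3.1–3.3 hold, let $\gamma=0$, and suppose that $\rho<1$ in (3.3) or (3.4).

(i) Put $\hat r=2(1-\rho)/(\beta M)$. If $r_0<\min\{\hat r,\delta-D\}$, then $r_n$ is nonincreasing and
$$r_n\le\rho^n\,\frac{r_0}{(1-r_0/\hat r)^{1/\rho}} .$$

(ii) Put $g_n=\|\nabla E_{NN}(x^{(n)})\|$ and $q=\rho+\beta^2Mg_0/2$. Suppose that
$$q<1,\qquad\|x^{(0)}-x^*\|+\frac{\beta g_0}{1-q}<\delta.$$
Then $g_n\le q^ng_0$, and $x^{(n)}$ converges to an index-$k$ saddle point of $E_{NN}$ in $U$.

**Proof.** (i) If $r_n\le r_0$, then $x^{(n)}\in U$. Let $H$ be the average of $\nabla^2E_{NN}$ over the segment from $x^*_{NN}$ to $x^{(n)}$. Then
$$x^{(n+1)}-x^*_{NN}=S_n(S_n-\beta H)(x^{(n)}-x^*_{NN}),\qquad\|H-\nabla^2E(x^{(n)})\|\le\varepsilon+\frac{Mr_n}2 .$$
Lemma 3.5, with $A=\nabla^2E(x^{(n)})$ and $G=G_n$, gives $r_{n+1}\le\rho r_n+\beta Mr_n^2/2$. In terms of $u_n=r_n/\hat r<1$, this reads
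$$u_{n+1}\le\phi(u_n):=\rho u_n+(1-\rho)u_n^2\le u_n .$$
By induction this holds for all $n$.

Now $1-\phi(u)=(1-u)(1+(1-\rho)u)$, and Bernoulli's inequality gives
$$\phi(u)\le\rho u\,(1+(1-\rho)u)^{1/\rho}.$$
The increasing function $\Phi(u)=u(1-u)^{-1/\rho}$ therefore satisfies $\Phi(\phi(u))\le\rho\,\Phi(u)$. Hence $u_n\le\Phi(u_n)\le\rho^n\Phi(u_0)$.

(ii) Suppose $g_j\le q^jg_0$ for all $j\le n$. Step $j$ has length $\beta g_j$, so $x^{(0)},\dots,x^{(n+1)}\in U$. Let $H$ be the average of $\nabla^2E_{NN}$ between $x^{(n)}$ and $x^{(n+1)}$. Then
$$\nabla E_{NN}(x^{(n+1)})=(S_n-\beta H)S_n\nabla E_{NN}(x^{(n)}),\qquad\|H-\nabla^2E(x^{(n)})\|\le\varepsilon+\frac{M\beta g_n}2 .$$
Lemma 3.5 gives $g_{n+1}\le qg_n$. The path has length at most $\beta g_0/(1-q)$, so it converges to a critical point in $U$. Every such point has index $k$. ∎

Part (ii) is a discrete counterpart of the gradient-norm argument of Levitt and Ortner [9]. As $\beta\to0$, its condition becomes $\|x^{(0)}-x^*\|+g_0/(\sigma-\varepsilon)<\delta$, which does not involve $M$.

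**Remark 3.7 (comparison with [5]).** Condition (1.1) forces $\varepsilon^2\le\mu^2/32$. Under the hypotheses of [5], Lemma 3.4 therefore gives the location error $1.22\,\varepsilon/\mu$ in place of $4\varepsilon/\mu$.

For the step $\beta=2/(L+\mu)$ used there, (3.4) gives $\hat r\ge1.26\,\mu/M$. Theorem 3.6 then applies whenever
$$\|x^{(0)}-x^*\|<\min\{0.78\,\delta,\ 1.2\,\mu/M\},$$
in place of $\min\{\delta/3,\mu/(4M)\}$.

The factor $\rho$ is uniform over all surrogates, and a fixed surrogate eventually does better. In the standard implementation, $S_nH\to|\nabla^2E_{NN}(x^*_{NN})|$ in the proof of (i). The asymptotic factor for this step is thus at most $1-2/(\tilde\kappa+1)$, where $\tilde\kappa=(L+\varepsilon)/(\mu-\varepsilon)$. The factor stated in [5] is $1-2/(\tilde\kappa+3)$.

## 4. Convergence Analysis with Momentum Acceleration

With momentum, the matrix acting on the error is nonsymmetric and changes at every step. We construct one inner product in which all of these matrices can be controlled.

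For the next two lemmas, let $A$, $G$ and $S$ be as in Lemma 3.5, and let $\Delta$ be a further matrix. Assume that
$$\|G-A\|\le\eta',\qquad\|\Delta\|\le\varepsilon',\qquad\sqrt{\eta'^2+\varepsilon'^2}\le(1-\theta)\mu,\qquad0<\theta\le\tfrac12.\tag{4.1}$$
Put
$$b=\beta\mu,\qquad B=\beta|A|,\qquad T=\beta S(A+\Delta),\qquad N=T-B .$$
The integral estimate in the first lemma is a variant of the matrix arithmetic–geometric mean inequality [14].

**Lemma 4.1.** We have $y^\top Ty\ge\theta b\|y\|^2$ for all $y$, and $\|B^{-1/2}N\|\le\sqrt{17b}$.

**Proof.** Let $\sigma'=\sqrt{\mu^2-\eta'^2}$, so that $\sigma'>\varepsilon'$. The triangle inequality in $\mathbb R^2$ gives
$$\mu\le\sqrt{\eta'^2+\varepsilon'^2}+(\sigma'-\varepsilon').$$
Thus $\sigma'-\varepsilon'\ge\theta\mu$, and the first claim follows from Lemma 3.5(a).

Let $S_A=\operatorname{sign}A$. Let $P,Q$ be the positive and negative spectral projections of $G$, and $P_A,Q_A$ those of $A$. Then $S-S_A=2(Q_AP-P_AQ)$.

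Put $Y_1=|A|-\frac\mu2I$ and $Y_2=|G|+\frac\mu2I$. The matrix $X=Q_AP$ solves $Y_1X+XY_2=Q_A(G-A)P$, so
$$X=\int_0^\infty e^{-tY_1}Q_A(G-A)Pe^{-tY_2}\,dt .$$
For unit vectors $u$ and $v$,
$$\int_0^\infty\|e^{-tY_1}|A|^{1/2}u\|^2dt\le\sup_{\lambda\ge\mu}\frac{\lambda}{2\lambda-\mu}=1,\qquad\int_0^\infty\|e^{-tY_2}v\|^2dt\le\frac1\mu .$$
The Cauchy–Schwarz inequality gives $\||A|^{1/2}Q_AP\|\le\eta'/\sqrt\mu$. The same bound holds for $|A|^{1/2}P_AQ$. These two matrices have orthogonal ranges and orthogonal row spaces, so
$$\||A|^{1/2}(S-S_A)\|\le2\eta'/\sqrt\mu.$$

Finally,
$$N/\beta=(SA-AS)+A(S-S_A)+S\Delta .$$
Since $S$ commutes with $G$, we have $\|SA-AS\|\le2\eta'$. Therefore
$$\|B^{-1/2}N\|\le\sqrt{\beta/\mu}\,(4\eta'+\varepsilon')\le\sqrt{17b}.\qquad∎$$

We now fix the parameters, without attempting to optimize the numerical constants:
$$0<\beta\le\min\Big\{\frac1{36L},\frac{\theta^2}{450^2\mu}\Big\},\qquad\alpha=\frac{450\sqrt{\beta\mu}}\theta,\qquad\Lambda=\frac{300\,\beta\mu}\theta.\tag{4.2}$$
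Then $\alpha\le1$ and $\alpha^2=675\Lambda/\theta$. Define
$$W=(I+B/\Lambda)^{-1},\qquad\langle u,v\rangle=u^\top Wv,\qquad\|u\|_W^2=\langle u,u\rangle,\qquad f(u)=\tfrac12\langle u,Bu\rangle .$$
These objects do not depend on $G$ or $\Delta$. The matrix $B$ is self-adjoint for $\langle\cdot,\cdot\rangle$, and
$$\|u\|^2=\|u\|_W^2+\frac2\Lambda f(u),\qquad0\le f(u)\le\frac1{72}\|u\|_W^2.\tag{4.3}$$

**Lemma 4.2.** For any $w$, the quantity $J=\langle w,Tw\rangle$ satisfies
$$\|w\|^2\le\frac{3J}{2\theta b},\qquad\|Nw\|_W^2\le\frac{\alpha^2J}{24},\qquad\|Tw\|_W^2\le\frac J3 .$$

**Proof.** Put $y=Ww$ and $z=w-y$, so that $By=\Lambda z$. Let $\xi_1=\sqrt{\theta b}\,\|y\|$ and $\xi_2=\sqrt\Lambda\,\|z\|$. Since $\|B^{1/2}y\|^2\le\Lambda\|y\|\|z\|$, Lemma 4.1 and Young's inequality give
$$|y^\top Nz|\le\sqrt{17b\Lambda}\,\|y\|^{1/2}\|z\|^{3/2}=\Big(\frac{289}{300}\Big)^{1/4}\xi_1^{1/2}\xi_2^{3/2}\le\frac14\xi_1^2+\frac34\xi_2^2 .$$
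Hence
$$J=y^\top Ty+\Lambda\|z\|^2+y^\top Nz\ge\tfrac34\xi_1^2+\tfrac14\xi_2^2 .$$
The first claim follows from
$$\|w\|^2\le(\|y\|+\|z\|)^2\le\Big(\frac4{3\theta b}+\frac4\Lambda\Big)J\le\frac{3J}{2\theta b}.$$

Since $WB\preceq\Lambda I$, we also have
$$\|Nw\|_W^2\le17\Lambda b\|w\|^2\le\frac{51\Lambda}{2\theta}J\le\frac{\alpha^2}{24}J.$$

Finally, $\|Bw\|_W^2=\Lambda^2\|z\|^2+\Lambda z^\top Bz\le4(\Lambda+\beta L)J$. Therefore
$$\|Tw\|_W^2\le\Big[8\Big(\frac1{675}+\frac1{36}\Big)+\frac1{12}\Big]J\le\frac J3.\qquad∎$$

**Theorem 4.3.** Let Assumptions 3.1–3.3 hold with $\varepsilon^2+\eta^2<\mu^2$, and put
$$\theta=\frac12\Big(1-\frac{\sqrt{\varepsilon^2+\eta^2}}\mu\Big),\qquad R=\min\Big\{\frac{\theta\mu}{2M},\ \delta-D\Big\}.$$
Choose $\beta$ and $\alpha$ as in (4.2). Let $\gamma=1-\alpha$ and $\tau\in\{0,1\}$. If $r_0<\sqrt\theta R/45$, then the iterates (2.1) satisfy
$$r_n\le\frac{15}{\sqrt\theta}\Big(1-\frac{\theta^2\sqrt{\beta\mu}}{5400}\Big)^{n/2}r_0.\tag{4.4}$$

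The largest step in (4.2) has $\sqrt{\beta\mu}=\min\{1/(6\sqrt\kappa),\theta/450\}$. The rate is then $1-c(\theta)/\sqrt\kappa$, while neither the radius nor the prefactor depends on $L$, $k$ or $d$.

**Proof.** Fix $A=\nabla^2E(x^*_{NN})$. Put $e_n=x^{(n)}-x^*_{NN}$ and $p_n=e_n-e_{n-1}$. We use a Lyapunov function of the usual form, an energy plus a cross term, but in the weighted inner product:
$$\mathcal E_n=f(e_n)+f(e_{n-1})+\frac{1+\gamma}2\|p_n\|_W^2-(1+\tau\gamma)f(p_n),$$
$$\mathcal C_n=\gamma\langle e_n,p_n\rangle+\frac\alpha2\|e_n\|_W^2,\qquad V_n=\mathcal E_n+\frac\alpha3\mathcal C_n .$$

*Step 1: bounds on $V_n$.* We have
$$\frac\alpha3|\langle e_n,p_n\rangle|\le\frac{\alpha^2}{12}\|e_n\|_W^2+\frac13\|p_n\|_W^2.$$
With (4.3) and $\alpha^2\ge6\Lambda$, this gives
$$\frac\Lambda2\|e_n\|^2\le V_n\le f(e_n)+f(e_{n-1})+\frac{\alpha^2}4\|e_n\|_W^2+\frac43\|p_n\|_W^2.\tag{4.5}$$
Also
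$$V_0=2f(e_0)+\frac{\alpha^2}6\|e_0\|_W^2\le\frac{\alpha^2}6r_0^2.$$
Since $\alpha^2/(3\Lambda)=225/\theta$ and $\theta b/(12\alpha)=\theta^2\sqrt b/5400$, estimate (4.4) will follow from
$$V_{n+1}\le\Big(1-\frac{\theta b}{12\alpha}\Big)V_n.\tag{4.6}$$
We prove (4.6) by induction, so we may assume (4.4) up to index $n$.

*Step 2: the error equation.* Let $w=e_n+\tau\gamma p_n$. By the induction hypothesis, both $\|e_n\|$ and $\|w\|$ are at most $45r_0/\sqrt\theta<R$. Hence $x^{(n)},w^{(n)}\in U$, and
$$\nabla E_{NN}(w^{(n)})=(A+\Delta)w,\qquad\|\Delta\|\le\varepsilon+MR,\qquad\|G_n-A\|\le\eta+MR .$$
Since $\sqrt2MR\le\theta\mu$, condition (4.1) holds with $G=G_n$.

Put $F=Tw$, $J=\langle w,F\rangle$ and $s=p_{n+1}+p_n=e_{n+1}-e_{n-1}$. The iteration reads $p_{n+1}=\gamma p_n-F$, or equivalently
$$\frac{1+\gamma}2(p_{n+1}-p_n)+\frac\alpha2s+Be_n+\tau\gamma Bp_n=-Nw.\tag{4.7}$$
It also gives
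$$(1+\gamma)p_n=s+F,\qquad(1+\gamma)p_{n+1}=\gamma s-F.\tag{4.8}$$

*Step 3: decrease of $V_n$.* Take the weighted inner product of (4.7) with $s$, and use the identities
$$\langle e_n,Be_{n-1}\rangle=f(e_n)+f(e_{n-1})-f(p_n),\qquad\langle Bp_n,s\rangle=f(s)+f(p_n)-f(p_{n+1}).$$
With Lemma 4.2 we obtain
$$\begin{aligned}\mathcal E_{n+1}-\mathcal E_n&=-\frac\alpha2\|s\|_W^2-\tau\gamma f(s)-\langle s,Nw\rangle\\&\le-\frac{3\alpha}8\|s\|_W^2+\frac2\alpha\|Nw\|_W^2\le-\frac{3\alpha}8\|s\|_W^2+\frac\alpha{12}J .\end{aligned}$$
Expanding $e_{n+1}=e_n+p_{n+1}$ gives
$$\mathcal C_{n+1}-\mathcal C_n=-J+\tau\gamma\langle p_n,F\rangle+\frac{1+\gamma}2\|p_{n+1}\|_W^2 .$$
By (4.8), the second term is at most $\frac14\|s\|_W^2+\frac34\|F\|_W^2$, and the third is at most $\frac12\|s\|_W^2+\frac12\|F\|_W^2$. Since $\|F\|_W^2\le J/3$,
$$\mathcal C_{n+1}-\mathcal C_n\le\tfrac34\|s\|_W^2-\tfrac12J.$$
Combining the two estimates,
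$$V_{n+1}-V_n\le-\frac\alpha{12}\big(\|s\|_W^2+J\big).\tag{4.9}$$

*Step 4: the rate.* Insert $e_n=w-\tau\gamma p_n$ and $e_{n-1}=w-(1+\tau\gamma)p_n$ into (4.5). Using (4.3),
$$V_n\le4f(w)+\frac{\alpha^2}2\|w\|_W^2+\Big(\frac{10}{72}+\frac12+\frac43\Big)\|p_n\|_W^2\le\frac{\alpha^2}2\|w\|^2+2\|p_n\|_W^2 .$$
By (4.8) and Lemma 4.2,
$$V_n\le\Big(\frac{3\alpha^2}{4\theta b}+\frac43\Big)J+4\|s\|_W^2\le\frac{\alpha^2}{\theta b}\big(\|s\|_W^2+J\big),$$
where the last step uses $\alpha^2/(\theta b)=450^2/\theta^3$. Together with (4.9), this proves (4.6). ∎

Keeping $\eta$ separate from $\varepsilon$ also covers directions computed with dimers of a fixed positive length.

**Corollary 4.4.** Let Assumptions 3.1 and 3.2 hold. Let $\varepsilon_1>0$ and $l=\sqrt{2\varepsilon_1/M}$. Suppose that, within distance $\delta+l$ of $x^*$, the Hessian $\nabla^2E$ is $M$-Lipschitz and $\|\nabla E_\delta\|\le\varepsilon_1$. Let $G_n$ be the symmetric part of the matrix with columns
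$$\frac{\nabla E_{NN}(x^{(n)}+l\mathbf e_j)-\nabla E_{NN}(x^{(n)}-l\mathbf e_j)}{2l},\qquad j=1,\dots,d,$$
where the $\mathbf e_j$ are the coordinate vectors. If $\varepsilon^2+2dM\varepsilon_1<\mu^2$, then Theorems 3.6 and 4.3 apply with $\eta=\sqrt{2dM\varepsilon_1}$.

**Proof.** Each column differs from the corresponding column of $\nabla^2E(x^{(n)})$ by at most $Ml/2+\varepsilon_1/l=\sqrt{2M\varepsilon_1}$. The spectral norm is bounded by the Frobenius norm, and symmetrization does not increase it. ∎

## 5. Worst-case Neural Networks

In this section we use the standard implementation, so $\eta=\varepsilon$ with $0<\varepsilon<\mu$. Let
$$E(x)=\tfrac12x^\top Ax,\qquad A=\operatorname{diag}(a_1,\dots,a_d),\qquad a_1=-\mu,\quad a_d=\mu.$$
The remaining entries are arbitrary, subject to $|a_i|\in[\mu,L]$ and $A$ having index $k$. Assumption 3.1 then holds with $x^*=0$, any $\delta>0$ and any $M>0$. Let $\Pi$ be the $(x_1,x_d)$-plane.

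Call a one-hidden-layer tanh network $E_{NN}$ *admissible* if $\nabla E_\delta(0)=0$ and $\|\nabla^2E_\delta\|<\varepsilon$ on $U$. Such a network satisfies Assumption 3.2 with $D=0$ and $x^*_{NN}=0$. If $\delta\le1$, it also satisfies the bound $\|\nabla E_\delta\|\le\varepsilon$ assumed in [5].

We use Hornik's theorem [15, Theorem 3]. It states, in particular, that these networks approximate any function in $C^2(\mathbb R^d)$, together with its first and second derivatives, uniformly on any compact set. The passage from approximation to interpolation below is a classical argument of Yamabe [16].

**Lemma 5.1.** Let $Z\subset\mathbb R^d$ be a finite set containing $0$. Let $\Delta_1,\Delta_2$ be symmetric matrices of norm less than $\varepsilon$. Then there is an admissible network with
$$\nabla^2E_\delta(z)=\Delta_1,\qquad\nabla E_\delta(z)=\Delta_2z\qquad\text{for all }z\in Z .$$

**Proof.** Choose $a>0$ so that the balls of radius $a$ around the points of $Z$ are disjoint. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For $0<\nu\le1$, put
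$$\psi(x)=\chi\big(\nu\log(\|x\|/a)\big),\qquad\psi(0)=1.$$
This function is smooth, with $\|\nabla\psi(x)\|\le c\nu/\|x\|$ and $\|\nabla^2\psi(x)\|\le c\nu/\|x\|^2$, where $c$ depends only on $\chi$. Define
$$h(x)=\tfrac12x^\top\Delta_2x+\tfrac12\sum_{z\in Z}\psi(x-z)\,(x-z)^\top(\Delta_1-\Delta_2)(x-z).$$
The function $h$ has the required gradients and Hessians on $Z$. At every point, $\nabla^2h$ is a convex combination of $\Delta_1$ and $\Delta_2$ plus a term that is uniformly $O(\nu)$. Hence $\sup\|\nabla^2h\|<\varepsilon$ for small $\nu$.

Let $\mathcal J$ be the linear map sending a function to its gradients and Hessians on $Z$. The networks form a linear space. By Hornik's theorem, its image under $\mathcal J$ is dense in the finite-dimensional space $\mathcal J(C^2(\mathbb R^d))$, and hence equals it. So $\mathcal J$ has a linear right inverse $\mathcal R$ on that space, with values in the networks.

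Take networks $u_j\to E+h$ in $C^2$ on a closed ball containing $U\cup Z$. The networks $u_j+\mathcal R\mathcal J(E+h-u_j)$ have the same limit and interpolate exactly. They are admissible for large $j$. ∎

**Theorem 5.2.** Let $x^{(0)}$ be any nonzero point of $\Pi\cap U$, however close to $x^*$. In (i) and (ii), let $\gamma=0$ and $\beta\le2/(L+3\mu)$, and let $\rho$ be given by (3.3) with $\eta=\varepsilon$.

(i) If $\rho<1$, then for every $n$ the supremum of $r_n$ over admissible networks equals $\rho^nr_0$.

(ii) If $\rho>1$, there is an admissible network for which the iterates are periodic and nonconstant.

(iii) If $\varepsilon\ge\mu/\sqrt2$, then for every $\beta>0$, $\gamma\in[0,1)$ and $\tau\in\{0,1\}$ there is an admissible network for which the iterates (2.1) leave $U$.

**Proof.** Identify $\Pi$ with $\mathbb C$ through $z=x_d+ix_1$, so that $Az=\mu\bar z$. For $c\ne0$, the map $z\mapsto c\bar z$ is symmetric, has norm $|c|$, and has sign $z\mapsto(c/|c|)\bar z$.

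For $0<t<\varepsilon$, put $\sigma_t=\sqrt{\mu^2-t^2}$ and define $\varphi$ by $\mu e^{i\varphi}=\sigma_t+it$. Let $\zeta$ be any point of the disc
$$\mathcal D_t=\{\zeta\in\mathbb C:|\zeta-\sigma_t-it|\le t\}.$$
Define $\Delta_1,\Delta_2$ to vanish on $\Pi^\perp$, and on $\Pi$ by
$$\Delta_1z=(\sigma_te^{i\varphi}-\mu)\bar z,\qquad\Delta_2z=(e^{i\varphi}\bar\zeta-\mu)\bar z .$$
Both have norm at most $t$. The pair $(A,A+\Delta_1)$ is the familiar extremal example for the $\sin2\Theta$ theorem [13]. On $\Pi$,
$$\operatorname{sign}(A+\Delta_1)\,(A+\Delta_2)z=\zeta z .$$
Consider the scalar recurrence
$$z_{n+1}=z_n+\gamma(z_n-z_{n-1})-\beta\zeta\big(z_n+\tau\gamma(z_n-z_{n-1})\big),\qquad z_{-1}=z_0=x^{(0)}.\tag{5.1}$$
Take any finite initial part of this sequence, or the whole sequence if it is periodic. Apply Lemma 5.1 to the set consisting of $0$, these points $z_n$, and the points $z_n+\tau\gamma(z_n-z_{n-1})$. For the resulting network, (2.1) reproduces that part of the sequence exactly.

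(i) For $\gamma=0$ we have $z_n=(1-\beta\zeta)^nz_0$. Moreover,
$$\max_{\zeta\in\mathcal D_t}|1-\beta\zeta|=\sqrt{1-2\beta\sigma_t+\beta^2\mu^2}+\beta t\longrightarrow\rho\qquad\text{as }t\uparrow\varepsilon .$$
So the supremum is at least $\rho^nr_0$. Theorem 3.6(i) with $M\to0$ gives the reverse inequality.

(ii) For $t$ close to $\varepsilon$, the disc $1-\beta\mathcal D_t$ contains a point of modulus greater than $1$. It also contains $1-\beta\sigma_t\in(0,1)$. It therefore contains an arc of the unit circle, and hence a root of unity other than $1$. Choose $1-\beta\zeta$ to be this root.

(iii) The characteristic polynomial of (5.1) is
$$\pi_\zeta(\lambda)=(\lambda-1)(\lambda-\gamma)+\beta\zeta\big((1+\tau\gamma)\lambda-\tau\gamma\big).$$
We claim that for $\zeta=i\mu/\sqrt2$ its roots satisfy $|\lambda_2|<1<|\lambda_1|$.

Suppose $\tau=0$. Then $\lambda_1\lambda_2=\gamma<1$, so we may take $|\lambda_2|<1$. Since $\pi_\zeta(1)=\beta\zeta\neq0$,
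$$\operatorname{Re}\Big(\frac1{1-\lambda_1}+\frac1{1-\lambda_2}\Big)=\operatorname{Re}\frac{\pi_\zeta'(1)}{\pi_\zeta(1)}=\operatorname{Re}\Big(1+\frac{1-\gamma}{\beta\zeta}\Big)=1 .$$
The quantity $\operatorname{Re}\frac1{1-\lambda}-\frac12$ has the sign of $1-|\lambda|$. Hence $|\lambda_1|>1$.

Suppose $\tau=1$. Then
$$\pi_\zeta(\lambda)=\lambda^2-(1-\beta\zeta)\big((1+\gamma)\lambda-\gamma\big).$$
On the unit circle, the second term has modulus at least $|1-\beta\zeta|>1$. By Rouché's theorem, exactly one root lies inside the circle and none lies on it. This proves the claim.

By continuity of the roots, the claim also holds for $\zeta=\sigma_t-t+it\in\mathcal D_t$ when $t<\mu/\sqrt2$ is close enough to $\mu/\sqrt2$. For this $\zeta$,
$$z_n-\lambda_2z_{n-1}=\lambda_1^n(1-\lambda_2)z_0$$
is unbounded. So $z_n$ leaves $U$ after finitely many steps, and an admissible network reproduces those steps. ∎

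**Remark 5.3.** The network in Theorem 5.2 depends on the initial point and on the parameters. The theorem thus excludes any convergence radius that is uniform over surrogates. A fixed smooth surrogate with $\varepsilon<\mu$ still has some neighborhood of convergence for small steps, by [6].

The obstruction comes from discretization, although it is present for every positive step size. Along the continuous flow $\dot x=-\operatorname{sign}(\nabla^2E_{NN})\nabla E_{NN}$ in $U$, the gradient norm decays at rate at least $\mu-\varepsilon$ for every $\varepsilon<\mu$.

## 6. Conclusions

For the standard implementation of NN-HiSD with constant parameters, a Hessian error bound $\varepsilon$ guarantees uniform local convergence exactly when $\varepsilon<\mu/\sqrt2$. Third derivatives of the surrogate are not needed. Heavy-ball and Nesterov momentum leave this threshold unchanged. They reduce the dependence of the iteration count on the condition number from $\kappa$ to $\sqrt\kappa$, in a ball that does not shrink with $\kappa$. When the gradient error is small, dimers of a suitable positive length raise the tolerance to nearly $\mu$.

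Some questions remain open. We do not claim that the factor (3.4) for $\beta=2/(L+\mu)$ is sharp. The constants in Theorem 4.3 are conservative, and its constant in front of $\kappa^{-1/2}$ is much smaller than the one that [8] obtains in its $\kappa$-dependent ball. Variable momentum with restarts, as used in the experiments of [5], is not covered.
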